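\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\DeclareMathOperator{\tr}{trace}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{\Sigma}}

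\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\begin{center}
\Large\textbf{Optimal Approximate and Exact Designs for Estimating a Mean
Growth Curve on a General Time Domain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the allocation of $I$ items to time points for estimating a mean
curve with $p$ parameters under subject specific random effects and
measurement error. Freise, Holling and Schwabe characterized the approximate
$D$-optimal designs on finitely many time points. We extend their equivalence
theorem to all compact domains, continuous covariance functions and
information functions, and we prove that the resulting optimum is reached by
exact designs at the price of few items. Every approximate design of size
$I-\Delta_I$ is dominated in the Loewner order by an exact design of size $I$.
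The number $\Delta_I$ is explicit, depends on the mean curve only through $p$,
and is always $o(I)$. It is bounded for autoregressive random effects in
continuous time. For Mat\'ern random effects of smoothness $\nu$ in dimension
$d$ it is bounded if $2\nu>d$, and it has the best possible order
$I^{1-2\nu/d}$ if $2\nu<d$. As an application we determine the limit of the
$D$-optimal exact designs for long tests.

Keywords: equivalence theorem; exact design; correlated observations; growth
curve; mixed effect model

MSC classification: Primary: 62K05; Secondary: 62J02, 62M10, 62P15
\end{abstract}

\section{Introduction}
In a study of retest effects each subject answers a limited number of items,
and the experimenter decides when these are presented. The aim is to estimate
the mean development of ability. Each subject follows a random trajectory
around this mean, so that the responses are correlated. \citet{FHS} treated
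this problem for $J$ fixed time points. Their main theorem is a necessary and
sufficient condition for $D$-optimality of an approximate design, in which the
numbers of items need not be integers. Such a design can be made exact by
rounding up, at a cost of up to $J$ items. This is satisfactory when $J$ is
small. It says nothing when the testing times may be taken from a fine grid or
from an interval. In contrast to the uncorrelated case, the optimal design may
then be supported on the whole domain. The rounding guarantees of \citet{PR},
which depend on the size of the support, are void in this situation.

Our purpose is to prove an equivalence theorem on an arbitrary compact domain
and to determine how closely exact designs reach the optimum it describes.
Several earlier results are close to the first of these aims. On a finite
domain the random effects can be viewed as parameters with a prior
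distribution, and conditions for general criteria can be derived from the
theory of Bayes designs \citep[Chapter~11]{Puk}. \citet{FM} reduce continuous
domains to this situation by truncating an expansion of the covariance
function. \citet{PHM} and \citet{HMP} give an equivalence theorem and an upper
bound for unreplicated designs on a finite set. \citet{MDH} relax a Bayesian
design problem on a continuous domain to a problem for finite measures.

The main contribution of this paper concerns the second aim. The closest
results known to us are stated in terms of the effective dimension
$d_{\mathrm{eff}}$ of a Bayesian linear model. For four standard criteria
\citet{DLM} round with a relative loss of order
$d_{\mathrm{eff}}/I+(\log(I/d_{\mathrm{eff}})/I)^{1/2}$, and \citet{CKJ} lose
a constant factor in kernel models once $I$ exceeds a multiple of an effective
dimension. For autoregressive random effects observed uniformly on an
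interval, $d_{\mathrm{eff}}$ is of order $\sqrt I$. We exploit that only $p$
parameters are of interest and show that the loss is in fact a bounded number
of items. The relative loss is thus $O(1/I)$, and one rounded design serves
for all criteria.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:info}
provides an identity for the information matrices of two designs.
Section~\ref{sec:opt} contains the equivalence theorem together with the
result on exact designs, followed by matching lower bounds. In
Section~\ref{sec:long} we find the optimal designs for long tests.
Section~\ref{sec:disc} discusses what remains open. The longer proofs are
collected in the Appendix.

\section{General Model Specifications}\label{sec:model}
The domain $\cT$ is a compact metric space, for example a finite set of
occasions, a time interval, or a region of times and testing conditions. Each
of $N$ subjects receives $I$ items at points $t_1,\ldots,t_I\in\cT$, which
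need not be distinct. The scores are
\[
Y_{ni}=\mu(t_i,\bm\beta)+\gamma_n(t_i)+\varepsilon_{ni},
\qquad i=1,\ldots,I,\quad n=1,\ldots,N .
\]
Here $\mu$ is the mean response curve with parameter $\bm\beta\in\R^p$. The
$\gamma_n$ are independent copies of a centered Gaussian process $\gamma$ with
known continuous covariance function $K$, which may be singular. The errors
are independent centered normal variables, independent of the $\gamma_n$. We
choose the scale of the scores so that the error variance is $1$. The model of
\citet{FHS} is the case of a finite set $\cT$.

A \emph{design} is a finite nonnegative Borel measure $\xi$ on $\cT$, and its
\emph{size} is $\xi(\cT)$. It is \emph{exact} if it is a sum
$\sum_i\delta_{t_i}$ of unit point masses. We say \emph{approximate} to stress
that exactness is not required. The designs of a given size form a convex set
which is compact under weak convergence. For symmetric matrices, ``$\leq$''
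denotes the Loewner order.

Let $\cH$ be the reproducing kernel Hilbert space of $K$ and put
$K_t=K(\cdot,t)$. Its elements are continuous functions. For a finite signed
measure $\sigma$ we write $\cK(\sigma)=\int K_t\,\sigma(dt)\in\cH$, so that
\[
\langle\cK(\sigma),g\rangle=\int g\,d\sigma\quad(g\in\cH),\qquad
\|\cK(\sigma)\|^2=\iint K(s,t)\,\sigma(ds)\,\sigma(dt).
\]
The measure with density $f$ with respect to $\sigma$ is denoted by $f\sigma$,
and $\cK$ acts componentwise on vector measures. For $\bh\in\cH^p$ let $[\bh]$
be the matrix with entries $\langle h_k,h_l\rangle$, and let
$\|\bh\|^2=\tr[\bh]$. We call $K$ \emph{nondegenerate} if $\cK(\sigma)=0$
implies $\sigma=0$. On a finite domain this means that the covariance matrix
is nonsingular. It also holds for stationary processes with a positive
spectral density.

Two families will serve as examples. The \emph{autoregressive} covariance is
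$K(s,t)=\tau^2e^{-\theta|s-t|}$ on $\cT\subseteq[0,b]$, where $\tau,\theta>0$.
On the integers it is the AR(1) structure with $\rho=e^{-\theta}$. A
covariance of \emph{Mat\'ern type} with smoothness $\nu>0$ is the restriction
to $\cT=[0,1]^d$ of a stationary covariance whose spectral density lies
between two positive multiples of $(1+|x|^2)^{-\nu-d/2}$.

\section{Mean Response Curves and Information}\label{sec:info}
We fix a nominal value of $\bm\beta$, so optimality is meant locally when
$\mu$ is nonlinear. The gradient
$\ba(t)=\partial\mu(t,\bm\beta)/\partial\bm\beta$ is assumed to be continuous
on $\cT$, with linearly independent components. The \emph{residual} $\br_\xi$
and the \emph{information matrix} $\bM(\xi)$ of a design are defined by
\begin{equation}\label{eq:res}
\br_\xi(t)+\int K(t,s)\,\br_\xi(s)\,\xi(ds)=\ba(t),\qquad
\bM(\xi)=\int\br_\xi\,\ba^\T d\xi .
\end{equation}
For an exact design this gives $\bM(\xi)=\bA^\T(\bI+\bS)^{-1}\bA$, where $\bA$
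has rows $\ba(t_i)^\T$ and $\bS$ has entries $K(t_i,t_j)$. This is the Fisher
information per subject.

\begin{lemma}\label{lem:id}
The integral equation in \eqref{eq:res} has a unique continuous solution, and
\begin{equation}\label{eq:var}
\bM(\xi)=\min_{\bh\in\cH^p}
\Big\{\int(\ba-\bh)(\ba-\bh)^\T d\xi+[\bh]\Big\},
\end{equation}
where the Loewner minimum is attained at $\bh=\ba-\br_\xi$. For any two
designs $\xi$ and $\eta$,
\begin{equation}\label{eq:id}
\bM(\eta)=\bM(\xi)+\int\br_\xi\br_\xi^\T\,d(\eta-\xi)-\bE .
\end{equation}
Here $\bE$ has entries $\langle e_k,(\mathrm{id}+S_\eta)^{-1}e_l\rangle$, where
$\be=\cK(\br_\xi(\eta-\xi))$ and $S_\eta g=\cK(g\eta)$. In particular,
$\mathbf 0\leq\bE\leq[\be]$.
\end{lemma}

The proof is in the Appendix. We record three consequences.

First, \eqref{eq:var} shows that $\bM$ is increasing and concave in the
Loewner order, that $\bM(s\xi)\geq s\bM(\xi)$ for $0\leq s\leq1$, and that
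$\bM(\xi)\geq\int\br_\xi\br_\xi^\T d\xi$.

Second, \eqref{eq:id} shows that $\bM$ is weakly continuous. Since $[\be]$ is
quadratic in $\eta-\xi$, it also gives, at every design $\xi$,
\begin{equation}\label{eq:der}
\frac{d}{ds}\bM(\xi+s(\eta-\xi))\Big|_{s=0+}
=\int\br_\xi\br_\xi^\T\,d(\eta-\xi).
\end{equation}

Third, $\bc^\T\br_\xi\equiv0$ implies $\bc^\T\ba\equiv0$ by \eqref{eq:res}.
Hence the components of $\br_\xi$ are linearly independent on $\cT$, and
$\bM(\xi)$ is positive definite whenever $\xi$ has support $\cT$. Such designs
exist because $\cT$ is separable.

\section{Optimal Designs}\label{sec:opt}
Let $\Phi$ be an \emph{information function} \citep[Chapter~5]{Puk}, that is,
a nonnegative, concave, positively homogeneous and upper semicontinuous
function on the nonnegative definite $p\times p$ matrices which does not
vanish identically. Such a function is increasing, and it is positive on
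positive definite matrices. The $D$-, $A$-, $E$- and $c$-criteria can be
written in this form, as can their versions for subsystems of parameters. A
design is \emph{$\Phi$-optimal} if it maximizes $\Phi(\bM(\xi))$ among all
designs of the same size. Let $\varphi(x)$ be the optimal value for size $x>0$,
and put $\varphi(x)=0$ for $x\leq0$. The linear majorants of $\Phi$ form the set
\[
\mathcal B_\Phi=\{\bB\geq\mathbf0:\ \Phi(\bM)\leq\tr(\bB\bM)
\text{ for all }\bM\geq\mathbf0\}.
\]

\subsection{Regularity of the Random Effects}
The price of exactness will be expressed through two measures of the roughness
of $\gamma$. The first is the sequence of Kolmogorov widths
\[
\omega_m=\inf_{U\subseteq\cH,\ \dim U\leq m}\ \sup_{t\in\cT}\
\mathrm{dist}(K_t,U),\qquad m=0,1,\ldots
\]
Thus $\omega_m^2$ is the best uniform bound for the variance of $\gamma(t)$
that remains when $m$ linear functionals of $\gamma$ are known. The second is
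defined for $\cT\subset\R$ as the total variation of the covariance function,
\[
\kappa=\sup_{J,\ t_1<\cdots<t_J}\ \sum_{i,j=1}^{J-1}
\big|\cov\big(\gamma(t_{i+1})-\gamma(t_i),\,\gamma(t_{j+1})-\gamma(t_j)\big)\big| .
\]
For other domains put $\kappa=\infty$. With $q=p(p+1)/2+1$ we define
\begin{align*}
\Delta_I'&=3q+3p\sum_{0\leq m<2I/p}\min(1,p\,\omega_m^2),\\
\Delta''&=q+p+1+\tfrac14\,p\,(q+p)^2\kappa,
\end{align*}
and $\Delta_I=\min(\Delta_I',\Delta'')$. These numbers involve neither the
criterion nor the shape of the mean curve.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(a)] For every continuous $K$, $\Delta_I=o(I)$ as $I\to\infty$.
\item[(b)] For the autoregressive covariance, $\kappa\leq4\tau^2\theta b$.
Hence $\Delta_I$ is bounded uniformly in $I$ and in $\cT\subseteq[0,b]$. The
same bound holds when a random intercept is added to $\gamma$.
\item[(c)] For a covariance of Mat\'ern type, $\Delta_I$ is $O(1)$ if $2\nu>d$,
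$O(\log I)$ if $2\nu=d$, and $O(I^{1-2\nu/d})$ if $2\nu<d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{K_t:t\in\cT\}$ is compact in $\cH$, so $\omega_m\to0$.

(b) For $i<j$ the covariance of the increments is
$\tau^2(e^{\theta t_{i+1}}-e^{\theta t_i})(e^{-\theta t_{j+1}}-e^{-\theta t_j})<0$.
The sum of the covariances over all $i,j$ is a variance and hence nonnegative.
So the sum of their absolute values is at most twice the diagonal sum
$\sum_j2\tau^2(1-e^{-\theta(t_{j+1}-t_j)})\leq2\tau^2\theta b$. An intercept
does not change the increments.

(c) The kriging variance for exact observations of $\gamma$ on a grid of mesh
$h$ is $O(h^{2\nu})$, uniformly on the cube (\citealp{WS};
\citealp[Chapter~11]{Wen}). Hence $\omega_m^2=O(m^{-2\nu/d})$, and we sum over
$m$.
\end{proof}

\subsection{Equivalence Theorem}
We can now state the main result.

\begin{theorem}\label{thm:main}
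Let $\Phi$ be an information function and let $I>0$.
\begin{enumerate}
\item[(a)] A design $\xi^*$ of size $I$, with possibly singular information
matrix, is $\Phi$-optimal if and only if there is $\bB\in\mathcal B_\Phi$ with
$\tr(\bB\bM(\xi^*))=\Phi(\bM(\xi^*))$ such that
$\psi=\br_{\xi^*}^\T\bB\,\br_{\xi^*}$ satisfies
\begin{equation}\label{eq:equiv}
\psi(t)\leq\frac1I\int\psi\,d\xi^*\qquad\text{for all }t\in\cT .
\end{equation}
In this case equality holds on the support of $\xi^*$.
\item[(b)] A $\Phi$-optimal design exists, and it is unique if $K$ is
nondegenerate. The optimal value is
\begin{equation}\label{eq:dual}
\varphi(I)=\min_{\bB\in\mathcal B_\Phi,\ \bh\in\cH^p}
\Big\{I\max_{t\in\cT}\,(\ba(t)-\bh(t))^\T\bB\,(\ba(t)-\bh(t))+\tr(\bB[\bh])\Big\}.
\end{equation}
\item[(c)] Let $I$ be an integer. For every design $\xi$ of size at most
$I-\Delta_I$ there is an exact design $\eta$ of size $I$ with
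\[
\bM(\eta)\geq\bM(\xi).
\]
Consequently, the maximum $\varphi_{\mathrm{ex}}(I)$ of the criterion over the
exact designs of size $I$ satisfies
\begin{equation}\label{eq:sandwich}
\Big(1-\frac{\Delta_I}{I}\Big)\varphi(I)\leq\varphi(I-\Delta_I)
\leq\varphi_{\mathrm{ex}}(I)\leq\varphi(I).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (a) and formula \eqref{eq:dual} combine
Lemma~\ref{lem:id} with the classical duality argument of design theory
\citep[Chapter~7]{Puk}. For a related reformulation of Bayes $A$-optimality on
finite sets see \citet{SP}.

Part (c) has two steps. We first add a small design to $\xi$, chosen to
maximize the determinant of the \emph{gain} in information. An argument in the
manner of \citet{KW} shows that the residual is then uniformly small relative
to this gain. We then round so that the linear term in \eqref{eq:id} is
negligible and the gain pays for $\bE$. The rounding uses the floating
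variables of \citet{BF}, in a martingale form as in \citet{Ban}, and for
$\Delta''$ the control of partial sums due to \citet{BG}. Related tools are
used in kernel quadrature, namely balancing of kernel sections \citep{DM} and
exactness on a subspace \citep{HOL}.

For the $D$-criterion the theorem also shows where optimal exact designs place
their items.

\begin{corollary}\label{cor:D}
Let $\xi^*$ have size $I$ and a nonsingular information matrix. Put
$\psi=\br_{\xi^*}^\T\bM(\xi^*)^{-1}\br_{\xi^*}$ and
$\lambda=I^{-1}\int\psi\,d\xi^*\leq p/I$. Then $\xi^*$ is $D$-optimal if and
only if $\psi\leq\lambda$ on $\cT$. In this case, if $I>\Delta_I$ is an
integer, every design $\eta^*=\sum_{i=1}^I\delta_{t_i}$ which is $D$-optimal
among the exact designs satisfies
\begin{equation}\label{eq:Dgap}
\sum_{i=1}^I(\lambda-\psi(t_i))\leq\log\det\bM(\xi^*)-\log\det\bM(\eta^*)
\leq\lambda\,\frac{\Delta_I}{1-\Delta_I/I}.
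\end{equation}
\end{corollary}

Suppose that $\cT$ consists of $J$ points with covariance matrix $\bS_\gamma$
and Jacobian $\bA_{\bm\beta}$, and let $\bM_0$ be the diagonal matrix of the
weights of $\xi^*$. Then the values of $\br_{\xi^*}^\T$ are the rows of
$(\bI_J+\bS_\gamma\bM_0)^{-1}\bA_{\bm\beta}$. The first assertion of the
corollary thus reduces to Theorem~1 of \citet{FHS}.

The second assertion carries the support condition over to exact designs. If
$I\geq2\Delta_I$, at most $2\Delta_I/\epsilon$ items of $\eta^*$ are placed
where $\psi\leq(1-\epsilon)\lambda$. In the autoregressive case this number
does not grow with $I$.

\subsection{Lower Bounds}
Let $p=1$, so that the information is a number. We say that \emph{$D$ items
can be lost} for given $K$ and $I$ if, for some mean curve, a design of size
$I-D$ has strictly larger information than every exact design of size $I$. By
Theorem~\ref{thm:main} this requires $D<\Delta_I$.

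\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $\tau_0\geq\tau_1\geq\cdots\geq\tau_I=0$ with $\tau_0>0$. Let
$\cT=\{0,\ldots,I\}$ and let the $\gamma(j)$ be independent with variances
$\tau_j^2$. Then $\omega_m\leq\tau_m$ for $m\leq I$, and
\[
D=\frac19\sum_{m<I}\min(1,\tau_m^2)
\]
items can be lost. Here $\Delta_I'\leq6+27D$, and $\Delta''\leq4+81D$ if
$\tau_0\leq1$.
\item[(b)] For every covariance of Mat\'ern type with $2\nu<d$ there is $c>0$
such that $cI^{1-2\nu/d}$ items can be lost for every $I$.
\end{enumerate}
\end{theorem}

By part (a), for any prescribed decay of the widths the sum in $\Delta_I'$ is
best possible up to constants. This is so already in the finite model of
\citet{FHS}, and the same holds for the linear dependence of $\Delta''$ on
$\kappa$. Part (b) and Lemma~\ref{lem:order} identify $\nu=d/2$ as the
threshold between a bounded and an unbounded loss. For comparison, the
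effective dimension of a uniform design is of order $I^{d/(2\nu+d)}$, which
exceeds the order of $\Delta_I$ for all $\nu$ and $d$.

\section{Results for Long Tests}\label{sec:long}
Suppose that $\ba=\cK(\bm\zeta)$ for a finite $\R^p$-valued measure
$\bm\zeta$. Then $\bM_\infty=[\ba]$ is the information in a complete
trajectory observed without error. As in \citet{SY}, designs should then be
compared through their distance from this limit. Let $c$ be the total variation
of $\bM_\infty^{-1/2}\bm\zeta$ with respect to the Euclidean norm, and let
$\pi$ be its variation measure divided by $c$.

\begin{theorem}\label{thm:limit}
Let $K$ be nondegenerate and $\ba=\cK(\bm\zeta)$. Let $\xi_I$ be $D$-optimal
among the approximate designs of size $I$, or among the exact ones. Then, as
$I\to\infty$,
\[
\xi_I/I\to\pi\ \text{ weakly},\qquad
\log\det\bM_\infty-\log\det\bM(\xi_I)=\frac{c^2}{I}+o(1/I).
\]
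The approximate and the exact maximum of $\log\det\bM$ differ by
$O(\Delta_I/I^2)$.
\end{theorem}

On a finite domain with nonsingular $\bS_\gamma$ the assumptions always hold.
The limiting weights are proportional to the square roots of the diagonal
entries of
\[
\bS_\gamma^{-1}\bA_{\bm\beta}
\big(\bA_{\bm\beta}^\T\bS_\gamma^{-1}\bA_{\bm\beta}\big)^{-1}
\bA_{\bm\beta}^\T\bS_\gamma^{-1}.
\]
This contains the two limits calculated by \citet{FHS}. In their ratio model
the weights are proportional to $(\rho,1)$. For a straight line with three
uncorrelated time points they are proportional to $(\sqrt5,\sqrt2,\sqrt5)$,
which gives the weight $(10-\sqrt{10})/18$ at each end.

For the autoregressive covariance on $\cT=[0,b]$ and twice continuously
differentiable $\ba$, integration by parts gives the well known representation
\[
2\theta\tau^2\,\bm\zeta=(\theta\ba(0)-\ba'(0))\,\delta_0
+(\theta\ba(b)+\ba'(b))\,\delta_b+(\theta^2\ba(t)-\ba''(t))\,dt .
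\]
Measures of this kind describe the best linear unbiased estimator in
continuous time \citep{DPZ}. The formula applies to straight line, exponential
and logistic growth curves. The limit $\pi$ consists of masses at the two ends
and a density proportional to $|\bM_\infty^{-1/2}(\theta^2\ba-\ba'')|$.
Exactness changes the optimal log-determinant only by $O(I^{-2})$.

For a constant mean, $\pi=(\delta_0+\delta_b+\theta\,dt)/(2+\theta b)$. Here
$\cK(\pi)$ is constant, and so is the residual of $I\pi$. By
Theorem~\ref{thm:main}, $I\pi$ is the unique optimal design for every $I$. Even
in this simplest model no finitely supported design is optimal.

\section{Discussion}\label{sec:disc}
Approximate design theory remains a reliable guide when the testing times can
be chosen freely. The number of items lost through exactness is governed by
the roughness of the individual trajectories, and it stays bounded when an
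autoregressive process is sampled on ever finer grids.

Because Theorem~\ref{thm:main}(c) holds in the Loewner order, it also covers
Bayesian and maximin criteria over finitely many nominal values of $\bm\beta$.
One applies it to a basis of the span of the components of all gradients
involved, with $p$ replaced by the dimension of this span. Since $\br_\xi$ is
linear in $\ba$, the resulting exact design dominates at all these values.

Some limitations should be noted. The theorem bounds the exact optimum from
both sides, but it does not decide whether a given exact design is the best
one. We have not optimized the constants or the dependence on $p$, and for a
handful of time points rounding up is cheaper than $\Delta_I$. The lower bounds
refer to the least favorable mean curve, which may depend on $I$. Finally,
Lemma~\ref{lem:order}(b) removes the logarithm at $2\nu=d$ for the
autoregressive process. We do not know whether it is needed for $d\geq2$.

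\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:id}}
The operator $S_\xi$ on $\cH$ is bounded, self-adjoint and nonnegative, because
$\langle S_\xi g,h\rangle=\int gh\,d\xi$. Let $f$ be continuous. A continuous
function $r$ solves $r+\cK(r\xi)=f$ if and only if $h=f-r$ belongs to $\cH$ and
$(\mathrm{id}+S_\xi)h=\cK(f\xi)$. This proves existence and uniqueness.

Put $\br=\br_\xi$ and $\bh=\ba-\br=\cK(\br\xi)$. Then
$\int\br\bh^\T d\xi=[\bh]$, so $\bM(\xi)=\int\br\br^\T d\xi+[\bh]$. Fix
$\bc\in\R^p$ and write $f,r,h,e$ for $\bc^\T\ba$, $\bc^\T\br$, $\bc^\T\bh$,
$\bc^\T\be$. For $g\in\cH$ we have $\langle h,g\rangle=\int rg\,d\xi$, and
therefore
\[
\int(f-h-g)^2d\eta+\|h+g\|^2=\bc^\T\bM(\xi)\bc+\int r^2d(\eta-\xi)
-2\langle e,g\rangle+\langle g,(\mathrm{id}+S_\eta)g\rangle .
\]
For $\eta=\xi$ we have $e=0$, and the minimum is attained at $g=0$. This proves
\eqref{eq:var}. For general $\eta$ the minimum of the left hand side is then
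$\bc^\T\bM(\eta)\bc$, and \eqref{eq:id} follows from
\begin{equation}\label{eq:E}
\max_{g\in\cH}\Big\{2\langle e,g\rangle-\|g\|^2-\int g^2d\eta\Big\}
=\langle e,(\mathrm{id}+S_\eta)^{-1}e\rangle=\bc^\T\bE\bc .
\end{equation}
\qed

\subsection*{Proof of Theorem~\ref{thm:main}(a) and (b)}
An optimal design exists by compactness and upper semicontinuity. Designs with
support $\cT$ show that $\varphi(I)>0$.

Suppose that $\bB$ is as in (a). For every design $\eta$ of size $I$,
\eqref{eq:id} gives
\begin{equation}\label{eq:chain}
\Phi(\bM(\eta))\leq\tr(\bB\bM(\eta))
=\Phi(\bM(\xi^*))+\int\psi\,d(\eta-\xi^*)-\tr(\bB\bE)\leq\Phi(\bM(\xi^*)).
\end{equation}
So $\xi^*$ is optimal. The continuous function $\psi$ is bounded by its mean
under $\xi^*/I$, hence equal to it on the support.

Conversely, let $\xi^*$ be optimal. Consider the sets of symmetric matrices
\[
\mathcal C_1=\{\bM:\bM\leq\bM(\xi)\text{ for some $\xi$ of size }I\},\qquad
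\mathcal C_2=\{\bM\geq\mathbf0:\Phi(\bM)>\varphi(I)\}.
\]
They are nonempty, convex and disjoint. So there are a symmetric
$\bB\neq\mathbf0$ and a number $c_0$ such that $\tr(\bB\bM)\leq c_0$ on
$\mathcal C_1$ and $\tr(\bB\bM)\geq c_0$ on $\mathcal C_2$. The set
$\mathcal C_1$ is closed under subtraction of nonnegative definite matrices, so
$\bB\geq\mathbf0$. It contains a positive definite matrix, so $c_0>0$, and we
may rescale to $c_0=\varphi(I)$. If $\Phi(\bM)>0$, then $s\bM\in\mathcal C_2$
for all $s>\varphi(I)/\Phi(\bM)$, which yields $\tr(\bB\bM)\geq\Phi(\bM)$. Thus
$\bB\in\mathcal B_\Phi$, and
\[
\varphi(I)=\Phi(\bM(\xi^*))\leq\tr(\bB\bM(\xi^*))\leq\varphi(I).
\]
Hence equality holds, and $\xi^*$ maximizes $\tr(\bB\bM(\xi))$. Now
\eqref{eq:der} with $\eta=I\delta_t$ gives \eqref{eq:equiv}.

By \eqref{eq:var}, the expression in braces in \eqref{eq:dual} is at least
$\tr(\bB\bM(\xi^*))\geq\varphi(I)$ for all $\bB\in\mathcal B_\Phi$ and all
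$\bh$. Equality holds for the matrix from (a) and $\bh=\ba-\br_{\xi^*}$.

Finally let $K$ be nondegenerate and let $\eta$ be another optimal design. Then
\eqref{eq:chain} holds with equality. So $\psi$ equals its maximum $\lambda$ on
the supports of both designs, and $\tr(\bB\bE)=0$. As
$(\mathrm{id}+S_\eta)^{-1}$ is positive definite, the latter means
$\bB^{1/2}\be=0$. By nondegeneracy the vector measure
$\bB^{1/2}\br_{\xi^*}(\eta-\xi^*)$ vanishes. Multiplication by
$\br_{\xi^*}^\T\bB^{1/2}$ gives $\lambda(\eta-\xi^*)=0$. We have $\lambda>0$,
because $\bB\neq\mathbf0$ and the components of $\br_{\xi^*}$ are linearly
independent. Hence $\eta=\xi^*$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(c)}
We begin with the augmentation of a given design.

\begin{lemma}\label{lem:aug}
For every design $\xi$ and every real $n>0$ there is a design $\alpha$ of size
$n$ such that $\bG=\bM(\xi+\alpha)-\bM(\xi)$ is positive definite and
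\[
\br_{\xi+\alpha}(t)^\T\bG^{-1}\br_{\xi+\alpha}(t)\leq p/n
\qquad\text{for all }t\in\cT .
\]
\end{lemma}

\begin{proof}
Identity \eqref{eq:id}, expanded at $\xi+\alpha$ and evaluated at $\xi$, gives
\begin{equation}\label{eq:gain}
\bM(\xi+\alpha)-\bM(\xi)\geq\int\br_{\xi+\alpha}\br_{\xi+\alpha}^\T\,d\alpha .
\end{equation}
The right hand side is positive definite if $\alpha$ has support $\cT$. By
compactness we can choose $\alpha$ of size $n$ to maximize the determinant of
the left hand side, and then $\bG$ is positive definite. Write
$\br=\br_{\xi+\alpha}$. The derivative of $\log\det\bG$ in the direction
$n\delta_t-\alpha$ is not positive. By \eqref{eq:der} and \eqref{eq:gain},
\[
n\,\br(t)^\T\bG^{-1}\br(t)\leq\tr\Big(\bG^{-1}\int\br\br^\T d\alpha\Big)\leq p .
\qedhere
\]
\end{proof}

Call a pair $(k,R)$ \emph{feasible} if the following holds. For every
$\bu:\cT\to\R^p$ with $|\bu|\leq1$ and every finitely supported design
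$\sum_{j=1}^Jw_j\delta_{t_j}$ of size at most $I$ there are weights
$x_j\geq0$, at most $k$ of which are not integers, such that, with
$\bu_j=\bu(t_j)$,
\begin{equation}\label{eq:feas}
\sum_j(x_j-w_j)=0,\qquad\sum_j(x_j-w_j)\bu_j\bu_j^\T=\mathbf0,\qquad
Q(x):=\Big\|\sum_j(x_j-w_j)\bu_jK_{t_j}\Big\|^2\leq R .
\end{equation}

\begin{lemma}\label{lem:red}
Let $(k,R)$ be feasible and let $\xi$ have size at most $I-(k+1+pR)$. Then
$\bM(\eta)\geq\bM(\xi)$ for some exact design $\eta$ of size $I$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:aug} with $n=pR+1$. The design $\tilde\xi=\xi+\alpha$ has
size at most $I-k$, and the continuous function
$\bu=\sqrt{n/p}\,\bG^{-1/2}\br_{\tilde\xi}$ satisfies $|\bu|\leq1$. Choose
finitely supported designs $\xi_l$ of the same size as $\tilde\xi$ which
converge weakly to $\tilde\xi$. Let $\eta_l$ be obtained from $\xi_l$ according
to \eqref{eq:feas}. By \eqref{eq:id} at $\tilde\xi$, and because a nonnegative
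definite matrix is bounded by its trace times $\bI_p$,
\[
\bG^{-1/2}\big(\bM(\eta_l)-\bM(\xi)\big)\bG^{-1/2}\geq\bI_p
+\frac pn\int\bu\bu^\T d(\xi_l-\tilde\xi)
-\frac pn\big\|\cK(\bu(\eta_l-\tilde\xi))\big\|^2\bI_p .
\]
The integral tends to zero. The norm is at most
$\sqrt R+\|\cK(\bu(\xi_l-\tilde\xi))\|$, which tends to $\sqrt R$. Since
$pR/n<1$, we have $\bM(\eta_l)\geq\bM(\xi)$ for large $l$. Rounding up the
weights of $\eta_l$ gives an exact design of size at most $I$, which we fill up
to size $I$ arbitrarily. Neither operation decreases $\bM$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $L=\lceil2I/p\rceil$. The following pairs are feasible:
\begin{enumerate}
\item[(a)] $k=2(q+m_0p)-1$ and
$R=(q+m_0p)\,\omega_{m_0}^2+p\sum_{m=m_0}^{L-1}\omega_m^2$, for each integer
$0\leq m_0<L$;
\item[(b)] $k=q+p$ and $R=(q+p)^2\kappa/4$, if $\kappa<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
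Both constructions start at $x=w$ and repeat a random step. Call a coordinate
of $x$ \emph{free} if it is not an integer. A \emph{direction} is a unit vector
$z\in\R^J$ which is supported on the free coordinates and satisfies the $q$
linear equations
\[
\sum_jz_j=0,\qquad\sum_jz_j\bu_j\bu_j^\T=\mathbf0 .
\]
Given $z$, let $s_-<0<s_+$ be the values of $s$ nearest to zero at which a free
coordinate of $x+sz$ becomes an integer. The step replaces $x$ by $x+sz$, where
$s\in\{s_-,s_+\}$ is drawn with mean zero.

Integer coordinates never move, so there are at most $J$ steps. The process is
a martingale, $x_j$ stays in $[\lfloor w_j\rfloor,\lfloor w_j\rfloor+1]$, and
the two equations in \eqref{eq:feas} are preserved. It suffices to show that
the final vector has at most $k$ free coordinates and that $\E Q(x)\leq R$.

(a) We claim that if there are $f\geq2(q+mp)$ free coordinates, then some
direction satisfies
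\begin{equation}\label{eq:dir}
\Big\|\sum_jz_j\bu_jK_{t_j}\Big\|^2\leq2\omega_m^2 .
\end{equation}
Let $\omega>\omega_m$, and let $P$ be an orthogonal projection in $\cH$ of rank
at most $m$ with $\|K_t-PK_t\|\leq\omega$ for all $t$. Consider the vectors $z$
supported on the free coordinates which satisfy the $q$ equations above and
$\sum_jz_j\bu_jPK_{t_j}=0$. They form a space $Z$ of dimension at least
$f-q-mp\geq f/2$. On $Z$ the left hand side of \eqref{eq:dir} is the quadratic
form of the Gram matrix of the $f$ elements $\bu_j(K_{t_j}-PK_{t_j})$ of
$\cH^p$. This matrix has trace at most $f\omega^2$. So the form is at most
$2\omega^2$ at some member of an orthonormal basis of $Z$. The set of
directions is compact, and the claim follows as $\omega\downarrow\omega_m$.

Now run stages $m=L-1,L-2,\ldots,m_0$. In stage $m$, take steps in directions
satisfying \eqref{eq:dir} as long as at least $2(q+mp)$ coordinates are free.
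At the end at most $k$ coordinates are free. Put
\[
V(x)=\sum_jy_j(1-y_j),\qquad y_j=x_j-\lfloor w_j\rfloor .
\]
Given the past, a step decreases $V$ by $\E s^2$ in expectation. In stage $m$
it increases $Q$ by at most $2\omega_m^2\,\E s^2$ in expectation. Let $V_m$ be
the expectation of $V$ at the end of stage $m$, and let $V_L=V(w)$. Summation
over all steps gives
\[
\E Q(x)\leq\sum_{m=m_0}^{L-1}2\omega_m^2\,(V_{m+1}-V_m).
\]
Only free coordinates contribute to $V$, each at most $1/4$. Hence
$V_m\leq(q+mp)/2$ for $m<L$. The same bound holds for $m=L$, since
$V(w)\leq\sum_jw_j\leq I$. As the widths are nonincreasing, each $V_m$ with
$m>m_0$ has a nonnegative coefficient in the last display, and $V_{m_0}$ has a
nonpositive one. We may therefore replace $V_m$ by $(q+mp)/2$ for $m>m_0$, and
$V_{m_0}$ by $0$. The result is $R$.

(b) Let $t_1<\cdots<t_J$ and run stages $l=1,\ldots,J$. In stage $l$, as long
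as more than $k=q+p$ of the first $l$ coordinates are free, take a step in a
direction which is supported on them and also satisfies
$\sum_jz_j\bu_j=\mathbf0$. Such a direction exists because there are only $k$
equations. Let $x^{(l)}$ be the vector after stage $l$. The final vector
$x=x^{(J)}$ has at most $k$ free coordinates.

The coordinates $j>l$ have not moved by the end of stage $l$, so
$\sum_{j\leq l}(x_j^{(l)}-w_j)\bu_j=\mathbf0$. Thus
\[
\bs_l:=\sum_{j\leq l}(x_j-w_j)\bu_j=\sum_{j\leq l}(x_j-x_j^{(l)})\bu_j .
\]
Only those $j\leq l$ which are free in $x^{(l)}$ contribute to the last sum,
and there are at most $k$ of them. Given the history up to the end of stage
$l$, each $x_j$ has mean $x_j^{(l)}$ and variance at most $1/4$. The
Cauchy--Schwarz inequality gives $\E|\bs_l|^2\leq k^2/4$. Since
$\bs_J=\mathbf0$, summation by parts yields
$\sum_j(x_j-w_j)\bu_jK_{t_j}=-\sum_{l<J}\bs_l(K_{t_{l+1}}-K_{t_l})$. Hence
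\[
\E Q(x)=\sum_{i,l<J}\E(\bs_i^\T\bs_l)\,
\langle K_{t_{i+1}}-K_{t_i},K_{t_{l+1}}-K_{t_l}\rangle\leq\frac{k^2\kappa}{4}.
\qedhere
\]
\end{proof}

We now complete the proof of the theorem. The pair in
Lemma~\ref{lem:round}(b) has $k+1+pR=\Delta''$, so Lemma~\ref{lem:red} gives
the domination with $\Delta''$ in place of $\Delta_I$.

We turn to $\Delta_I'$. If $p\omega_m^2>1$ for all $m<L$, then
$\Delta_I'\geq3pL>I$ and there is nothing to prove. Otherwise let $m_0$ be the
least $m$ with $p\omega_m^2\leq1$. The pair in Lemma~\ref{lem:round}(a)
satisfies
\[
k+1+pR\leq3(q+m_0p)+p\sum_{m=m_0}^{L-1}p\,\omega_m^2\leq\Delta_I',
\]
and Lemma~\ref{lem:red} applies again.

The maximum $\varphi_{\mathrm{ex}}(I)$ exists because $\cT^I$ is compact. The
inequalities \eqref{eq:sandwich} are trivial if $I\leq\Delta_I$. Otherwise the
first follows from $\bM(s\xi)\geq s\bM(\xi)$, the second follows by dominating
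an optimal design of size $I-\Delta_I$, and the third is obvious. \qed

\subsection*{Proof of Corollary~\ref{cor:D}}
Write $\bM=\bM(\xi^*)$, $\br=\br_{\xi^*}$ and
$\bW=\int\br\br^\T d\xi^*\leq\bM$. Then $I\lambda=\tr(\bM^{-1}\bW)\leq p$. The
function $\Phi=\det^{1/p}$ is differentiable at $\bM$. Its only linear majorant
with equality at $\bM$ is therefore its gradient $\Phi(\bM)\bM^{-1}/p$, and
Theorem~\ref{thm:main}(a) gives the first assertion.

For the upper bound in \eqref{eq:Dgap} let $s=1-\Delta_I/I$ and
$\bh=\cK(\br\xi^*)$. For $\bb,\bc\in\R^p$ and $g\in\cH$,
\[
\bb^\T\bM\bc=\int(\bb^\T\br)(\bc^\T\ba-g)\,d\xi^*+\langle\bb^\T\bh,g\rangle .
\]
By the Cauchy--Schwarz inequality,
\[
(\bb^\T\bM\bc)^2\leq\bb^\T\big(s^{-1}\bW+[\bh]\big)\bb\cdot
\Big(s\int(\bc^\T\ba-g)^2d\xi^*+\|g\|^2\Big).
\]
We minimize over $g$, use $\bM=\bW+[\bh]$, and optimize over $\bb$. This gives
\[
\bM(s\xi^*)\geq\bM\big(\bM+(s^{-1}-1)\bW\big)^{-1}\bM .
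\]
By Theorem~\ref{thm:main}(c), $\det\bM(\eta^*)\geq\det\bM(s\xi^*)$. Hence
\[
\log\det\bM-\log\det\bM(\eta^*)
\leq\log\det\big(\bI_p+(s^{-1}-1)\bM^{-1}\bW\big)\leq(s^{-1}-1)I\lambda,
\]
which is the upper bound. The lower bound follows from the concavity of
$\log\det$ and \eqref{eq:id}, since
\[
\log\det\bM(\eta^*)-\log\det\bM\leq\tr\big(\bM^{-1}(\bM(\eta^*)-\bM)\big)
\leq\int\psi\,d\eta^*-I\lambda .
\]
\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
Given a design $\xi$ of size $I-D$, take the mean curve $\beta a(t)$ with
$a=1+\cK(\xi)$. This function is not zero because $\int a\,d\xi>0$, and
$r_\xi\equiv1$. By \eqref{eq:id} and \eqref{eq:E}, every exact design $\eta$ of
size $I$ satisfies $M(\eta)-M(\xi)=D-E$, where
\[
E=\max_{g\in\cH}\Big\{2\int g\,d(\xi-\eta)-\|g\|^2-\int g^2d\eta\Big\}.
\]
We have to choose $\xi$ so that $E>D$ for all such $\eta$.

(a) Let $\xi$ have weight $1/2$ at $0,\ldots,I-1$ and weight $I/2-D$ at $I$.
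Let $n_j$ be the weights of $\eta$. The maximization separates over the time
points and gives
\[
E=\sum_{j<I}\frac{\tau_j^2(n_j-1/2)^2}{1+n_j\tau_j^2}
\geq\sum_{j<I}\frac{\tau_j^2}{4(1+\tau_j^2)}
\geq\frac18\sum_{j<I}\min(1,\tau_j^2)>D .
\]
The first inequality is clear for $n_j=0$. For $n_j\geq1$ it follows from
$(n_j-1/2)^2\geq n_j/4$ and $1+n_j\tau_j^2\leq n_j(1+\tau_j^2)$.

The span of $K_0,\ldots,K_{m-1}$ shows that $\omega_m\leq\tau_m$. Since $q=2$,
we get $\Delta_I'\leq6+27D$. Each $\gamma(j)$ enters at most two increments, so
$\kappa\leq4\sum_j\tau_j^2$. For $\tau_0\leq1$ this gives
$\Delta''=4+9\kappa/4\leq4+81D$.

(b) Let $D\leq I/2$ and let $\xi$ be $I-D$ times Lebesgue measure. The positive
constants below do not depend on $I$, $D$ or $\eta$. Divide $[0,1]^d$ into
$\ell^d$ congruent cubes, where $\ell=\lceil(2I)^{1/d}\rceil$. At least half of
them contain no point of $\eta$ in their interior. Fix a smooth nonnegative
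function with integral $1$ and compact support in $(0,1)^d$. Transfer it to
each of these cubes by an affine change of its argument, and let $g$ be the sum
of the copies.

Then $g$ vanishes on the support of $\eta$, and $\int g\,d\xi\geq I/4$. Its
Sobolev norm of integer order $k\geq0$ on $\R^d$ is at most $C_k\ell^k$.
H\"older's inequality for the Fourier transform extends this bound to the order
$\nu+d/2$. By the assumption on the spectral density, the Sobolev norm of this
order bounds the norm in $\cH$ up to a constant. Hence
$\|g\|^2\leq C\ell^{2\nu+d}$. Maximizing over multiples of $g$ we obtain
\[
E\geq\frac{(\int g\,d\xi)^2}{\|g\|^2}\geq c_1I^{1-2\nu/d}.
\]
It remains to take $D=cI^{1-2\nu/d}$ with $0<c<\min(c_1,1/2)$. \qed

\subsection*{Proof of Theorem~\ref{thm:limit}}
After a linear change of the parameters we may assume $\bM_\infty=\bI_p$. Then
$\bm\zeta=c\,\bv\pi$ for a Borel function $\bv$ with $|\bv|=1$ everywhere.
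Substituting $\bh=\ba-\bg$ in \eqref{eq:var} gives
\begin{equation}\label{eq:def}
\bI_p-\bM(\xi)=\max_{\bg\in\cH^p}
\Big\{c\int(\bg\bv^\T+\bv\bg^\T)\,d\pi-\int\bg\bg^\T d\xi-[\bg]\Big\}.
\end{equation}
For $\xi=x\pi$, completing the square shows that
$\bI_p-\bM(x\pi)\leq(c^2/x)\int\bv\bv^\T d\pi$. The integral has trace $1$, so
$\det\bM(x\pi)\geq1-c^2/x$ for $x>c^2$. We take $x=I-\Delta_I$.
Theorem~\ref{thm:main}(c) and Lemma~\ref{lem:order}(a) then show, for exact as
well as for approximate optimal designs, that the numbers
$\Lambda_I=-I\log\det\bM(\xi_I)\geq0$ satisfy $\limsup\Lambda_I\leq c^2$.

Consider a subsequence along which $\Lambda_I\to\Lambda$ and $\xi_I/I\to\pi'$
weakly. Using $-\log\det\bM\geq\tr(\bI_p-\bM)$ and inserting $\bg/I$ in
\eqref{eq:def}, we obtain in the limit
\[
2c\int\bg^\T\bv\,d\pi-\int|\bg|^2d\pi'\leq\Lambda\leq c^2
\qquad\text{for all }\bg\in\cH^p .
\]
By nondegeneracy and the Hahn--Banach theorem, $\cH$ is uniformly dense in the
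continuous functions, hence dense in $L^2(\pi+\pi')$. So the inequality holds
for all bounded Borel functions $\bg$. The choice $\bg=c\bv$ gives
$\Lambda=c^2$. The choice $\bg=c(1+\epsilon f)\bv$ with continuous $f$ gives
\[
2\epsilon\int f\,d(\pi-\pi')\leq\epsilon^2\int f^2d\pi'
\qquad\text{for all }\epsilon\in\R,
\]
and therefore $\pi'=\pi$. By compactness the whole sequences converge.

Finally let $\xi_I$ be the approximate optimum, with residual $\br\in\cH^p$ and
$\bW=\int\br\br^\T d\xi_I$. Expanding $[\ba]=[\br+\cK(\br\xi_I)]$ gives
$\bI_p=\bM(\xi_I)+\bW+[\br]$. Hence
$\tr\bW\leq\tr(\bI_p-\bM(\xi_I))\leq\Lambda_I/I$ and $\bM(\xi_I)\to\bI_p$. So
$\lambda=\tr(\bM(\xi_I)^{-1}\bW)/I=O(I^{-2})$, and the last assertion follows
from \eqref{eq:Dgap}. \qed

\end{document}
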